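# Generic Solvability and Generic Unsolvability of Perturbed Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We ask whether a coercive variational inequality, pseudomonotone in the sense of Karamardian, stays solvable under a Baire-generic constant perturbation. Consider first continuous mappings $\varphi\nabla f$, where $\varphi$ is positive and bounded and $f$ is convex, $C^1$, and bounded on bounded sets. In $\ell_q$ the answer changes at $q=3$. For $1<q<3$, the problem on a bounded closed convex set is solvable for a residual set of perturbations. For every finite $q>3$, some coercive mapping of this form has meagre range. For general pseudomonotone mappings, the answer is negative already in $\ell_2$: for every $\varepsilon>0$, we construct one that is Hölder continuous on bounded sets, satisfies $\|F(x)-x\|\le\varepsilon\|x\|$, and has meagre range.

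## 1. Introduction

In what follows, $X$ is a real reflexive Banach space and $\langle\zeta,x\rangle$ is the value of $\zeta\in X^*$ at $x\in X$. Given a nonempty closed convex set $K\subset X$ and $F:K\to X^*$, the problem $\mathrm{VIP}(F,K)$ asks for $x\in K$ with
$$\langle F(x),y-x\rangle\ge0,\qquad\forall y\in K.\tag{1}$$
Its solutions form the set $S(F,K)$.

In finite dimensions, coercivity makes solvability persist under small perturbations of $F$; see Facchinei and Pang [1] and Li and He [2]. Li and Sun [3] and Luo [4] studied the infinite dimensional problem. The arguments of [4] use the *variational inequality property*, that is, solvability on every nonempty bounded closed convex subset. Continuous quasimonotone mappings have this property [5]. To obtain it for the translates $F-\zeta$, Proposition 5(iv) of [4] assumes that they are quasimonotone too. This stability assumption is restrictive: if all translates of $F$ are quasimonotone, then $F$ is monotone, and much smaller families of translates suffice [6].

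Other existence theorems for arbitrary right-hand sides use compactness or a hypothesis on weak limits, such as condition (M) of Brézis [7]. This includes the recent surjectivity theorems of Brito, Lara, and Yuan [8]. In minimization, such hypotheses can be dropped if one settles for a generic linear perturbation [9]. This suggests the following question.

*Without the stability assumption, does $F-\zeta$ remain solvable at least for a generic $\zeta$?*

We obtain three results.

1. For continuous, bounded positive rescalings of convex gradients (Definition 1), the answer is affirmative on bounded sets in $\ell_q$ and $L^q$ with $1<q<3$ (Theorem 8).
2. For the same class in $\ell_q$ with $3<q<\infty$, a generic small perturbation can destroy all solutions (Theorem 9).
3. For general pseudomonotone mappings, this happens in Hilbert space, arbitrarily close to the identity (Theorem 12).

The existence of holes, and the dependence of their total size on a smoothness exponent, are familiar themes in Fréchet differentiability theory [10, 11], and our constructions borrow that viewpoint. We also use Cantor's staircase, a Hardy-type inequality, and convexity along horizontal curves in the spirit of [12]. To our knowledge, the three results above are new.

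Section 2 collects the tools and gives a criterion for a meagre range. Section 3 contains the main theorems, and Section 4 records what remains open.

## 2. Notations and Preliminaries

A set is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre. We write $s_+=\max\{s,0\}$, $|I|$ for Lebesgue measure, and $\overline{\mathbb B}$ for the closed unit ball. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** A mapping $F$ is

(i) *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$, for all choices of values when $F$ is set-valued;

(ii) *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$;

(iii) a *rescaled gradient* if $F:X\to X^*$ is continuous and $F=\varphi\nabla f$, where $\varphi:X\to(0,\infty)$ is bounded and $f$ is convex, $C^1$, and bounded on bounded sets.

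A rescaled gradient is pseudomonotone, and its factor $\varphi$ is continuous wherever $\nabla f\ne0$.

**Lemma 2** (see [5]). *Let $D\subset X$ be nonempty, bounded, closed, and convex. Let $W:D\to2^{X^*}$ be quasimonotone and norm-to-weak upper semicontinuous, with nonempty weakly compact convex values. Then there are $w\in D$ and $w^*\in W(w)$ with $\langle w^*,w'-w\rangle\ge0$ for all $w'\in D$.*

**Lemma 3** (see [13]). *Let a Banach space $Y$ have an equivalent norm with modulus of smoothness of power type $p\in(1,2]$, and let $\Psi:Y\to\mathbb R$ be continuous. For a dense set of $\zeta\in Y$ there is $C$ such that*
$$\Psi(\zeta+h)+\Psi(\zeta-h)-2\Psi(\zeta)\le C\|h\|^p\quad\text{for all small }h.$$

This follows from the dense Hölder subdifferentiability of $-\Psi$.

**Lemma 4** (see [14]). *A $C^1$ Fredholm map between separable Banach manifolds has meagre range if its index is negative. If its index is zero, it maps meagre sets to meagre sets.*

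Indeed, the critical values are meagre by the Sard–Smale theorem, and a map of index zero is a local homeomorphism at regular points.

We also use the Kuratowski–Ulam theorem [15]: a set with the Baire property in a product of Polish spaces is meagre if and only if a residual set of its sections are meagre. Continuous images of Polish spaces have the Baire property.

For the rest of this section, let $1<p\le2$, $1/p+1/q=1$, and $X=\ell_q$. Put $\Omega=\ell_p\setminus\{0\}$, and let $\mathbb S$ be the unit sphere of $\ell_p$. We always write
$$\omega=e^\tau\theta,\qquad\omega\in\Omega,\quad\tau\in\mathbb R,\quad\theta\in\mathbb S.$$
Fix nonzero vectors $u_n\in\operatorname{span}\{e_1,\dots,e_{n-1}\}$, $n\ge2$, that visit every nonempty open set infinitely often, and put $\rho_n=\|u_n\|$. Let $b:\Omega\to X$ be continuous, positively homogeneous of degree $-1$, and bounded on $\mathbb S$, with $\langle\omega,b(\omega)\rangle=1$. Set
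$$\Pi_\omega v=v-\langle\omega,v\rangle b(\omega).$$

**Definition 5.** Let $g_n:\Omega\to\mathbb R$ be continuous and $C^1$ off $u_n$, with $g_n(u_n)=0$. The sequence $(g_n)$ is *admissible* if there are $k\in\mathbb R$, constants $a,\gamma,C,\Lambda>0$, and compact intervals $I_n(\theta)$ with the following properties.

(A1) If $g_n(\omega)\ge0$ and $\omega\ne u_n$, then
$$g_n(\omega)\le C\|\omega\|^k\theta_n,\qquad\|\nabla g_n(\omega)\|\le C\|\omega\|^{k-1},$$
$$\big\|\,\|\omega\|^{1-k}\Pi_\omega\nabla g_n(\omega)-ae_n\big\|\le C\theta_n^\gamma,\qquad[\tau-a\theta_n,\tau+a\theta_n]\subset I_n(\theta).$$

(A2) For $\|v\|\le1/2$,
$$\rho_n^{-k}g_n(u_n+\rho_nv)\ge av_n-C|\langle v,b(u_n/\rho_n)\rangle|-C\|v\|^{1+\gamma}.$$

(A3) For $\theta,\theta'\in\mathbb S$,
$$\sum_n|I_n(\theta)|\le\Lambda,\qquad\sum_n|I_n(\theta)\setminus I_n(\theta')|\le C\|\theta-\theta'\|^\gamma.$$

For an admissible sequence, put $G=\sup_n(g_n)_+$. A positive supremum is attained because $\theta_n\to0$. Let $V_0(\omega)=\{\nabla g_n(\omega):g_n(\omega)=G(\omega)\}$ if $G(\omega)>0$, and $V_0(\omega)=\{0\}$ otherwise. Define
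$$V(\omega)=\bigcap_{r>0}\overline{\operatorname{co}}\bigcup_{\|\omega'-\omega\|<r}V_0(\omega').$$

**Lemma 6.** *The mapping $V$ is norm-to-weak upper semicontinuous. Its values are nonempty, convex, weakly compact, and bounded by $C\|\omega\|^{k-1}$. Moreover:*

*(i) if $G(\omega)>0$, then $V(\omega)=\operatorname{co}V_0(\omega)$;*

*(ii) if $g_n(\omega)<0$ for all $n$, then $\Pi_\omega V(\omega)=\{0\}$.*

*Proof.* The bound follows from (A1). By its definition, $V$ has a norm-weak closed graph, so local boundedness gives upper semicontinuity.

In case (i), the first inequality of (A1) shows that, near $\omega$, the function $G$ is the maximum of the finitely many $g_n$ that attain it at $\omega$. Their gradients are continuous there.

In case (ii), let $\omega'\to\omega$ with $g_n(\omega')>0$, where $n$ depends on $\omega'$. Then $n\to\infty$ and $\theta'_n\to0$. By (A1) and the continuity of $b$, we have $\Pi_\omega\nabla g_n(\omega')\rightharpoonup0$. Hence every functional vanishes on $\Pi_\omega V(\omega)$. ∎

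**Proposition 7.** *Let $(g_n)$ be admissible. Suppose that $x\mapsto\omega(x)=e^{\tau(x)}\theta(x)$ is continuous from $X\setminus\{0\}$ to $\Omega$ and that*
$$x\in V(\omega(x))+\mathbb R\,b(\omega(x)).\tag{2}$$
*Then there is a continuous $\psi$ with $|\psi(x)-\tau(x)|\le\Lambda$ such that the mappings $e^{\psi(x)}\theta(x)$ and $e^{-\psi(x)}\theta(x)$ both have meagre range.*

*Proof.* Choose $\eta>0$ with $C\eta^\gamma\le a/10$. Call $n$ *small* at $\omega$ if $\theta_n<\eta$.

**Step 1.** We show that, for a residual set of $\theta$, the ray through $\theta$ has the following properties:

- (a) it contains no $u_n$, and $N_\theta=\{\tau:G(e^\tau\theta)=0\}$ is closed and nowhere dense;
- (b) at none of its points do three small indices satisfy $g_l=g_m=g_n>0$;
- (c) at none of its points does a small index satisfy $g_n=G=0$.

By (A2) with $v=re_n$, the open set $\{G>0\}$ is dense. Thus (a) follows from the Kuratowski–Ulam theorem.

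At a point of the kind in (b), the three gradients are linearly independent by (A1) and the choice of $\eta$. For each triple of indices, such points therefore form a $C^1$ submanifold of codimension two. Its radial projection to $\mathbb S$ has index $-1$, so Lemma 4 gives (b).

Similarly, $Z_n=\{\omega\ne u_n:g_n(\omega)=0,\ \theta_n<\eta\}$ is a $C^1$ hypersurface whose radial projection has index zero. For (c), it suffices to show that $\{G>0\}$ is dense in $Z_n$.

Fix $\omega\in Z_n$ and $\nu$ with $\langle\nu,\nabla g_n(\omega)\rangle=1$. Let $m\to\infty$ along indices with $u_m\to\omega$, and consider the segments
$$L_m=\{\omega+re_m+s\nu:|s|\le\epsilon r\}.$$
Since $e_m\rightharpoonup0$, (A2) gives
$$\liminf_m\,\inf_{L_m}g_m\ge\|\omega\|^{k-1}(a-C'\epsilon)r-C'r^{1+\gamma},$$
where $C'$ depends on $\omega$ and $\nu$. This is positive for a fixed small $\epsilon$ and all small $r$.

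At the endpoints of $L_m$, the function $g_n$ equals
$$\pm\epsilon r+r\langle e_m,\nabla g_n(\omega)\rangle+o(r),$$
uniformly in $m$. For small $r$ and then large $m$, these values have opposite signs. So $L_m$ contains a point of $Z_n$ at which $G>0$. This proves (c).

**Step 2.** Define
$$M(\theta,\tau)=\tau-\Big|(-\infty,\tau]\cap\bigcup_nI_n(\theta)\Big|,\qquad M_0(\theta,\tau)=\frac1{2a\eta}\int_{\tau-a\eta}^{\tau+a\eta}M(\theta,s)\,ds.$$
By (A3), both functions are within $\Lambda$ of $\tau$, uniformly $\gamma$-Hölder in $\theta$, and $1$-Lipschitz in $\tau$. The function $M(\theta,\cdot)$ is constant on each $I_n(\theta)$, and $M_0(\theta,\cdot)$ is $C^1$. With $\omega=\omega(x)$, put
$$\chi(x)=\min\{1,\,3a^{-1}\|\omega\|^{1-k}\|\Pi_\omega x\|\},\qquad\psi=\chi M+(1-\chi)M_0.\tag{3}$$

**Step 3.** Fix $\theta$ satisfying (a)–(c), and let $\omega=\omega(x)=e^\tau\theta$. There are three cases.

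If $g_n(\omega)\ge0$ for some $n$ that is not small, then $[\tau-a\eta,\tau+a\eta]\subset I_n(\theta)$. Hence $M_0=M$, and $\psi(x)$ is the value of $M$ on $I_n(\theta)$.

Suppose there is no such $n$ and $G(\omega)>0$. By (b), at most two indices attain $G(\omega)$. By (2), Lemma 6(i), and (A1),
$$\|\omega\|^{1-k}\|\Pi_\omega x\|\ge a/2-a/10.$$
Thus $\chi(x)=1$, and again $\psi(x)$ is the value of $M$ on some $I_n(\theta)$.

In the remaining case, (c) gives $g_n(\omega)<0$ for all $n$. By Lemma 6(ii), $\chi(x)=0$, so $\psi(x)\in M_0(\theta,N_\theta)$. This set is meagre by Lemma 4.

Consequently, the values of $\psi$ over $\theta$ lie in the union of a countable set and a meagre set. The Kuratowski–Ulam theorem finishes the proof. ∎

## 3. Solvability under Generic Perturbations

We treat rescaled gradients in Section 3.1 and general pseudomonotone mappings in Section 3.2.

### 3.1. Rescaled Gradients and the Exponent Three

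**Theorem 8.** *Suppose that $X^*$ has an equivalent norm with modulus of smoothness of power type $p>3/2$. This holds for $X=\ell_q$ and $X=L^q$ with $1<q<3$. Let $F=\varphi\nabla f$ be a rescaled gradient, and let $K$ be nonempty, bounded, closed, and convex. Then $S(F-\zeta,K)\ne\emptyset$ for a residual set of $\zeta\in X^*$.*

*Proof.* After adding a constant to $f$, choose $m$ with $0\le f\le m$ and $\varphi\le m$ on $K$. Put
$$L(\zeta,t,x)=\langle\zeta,x\rangle-\tfrac12(t+f(x))_+^2,\qquad\sigma(\zeta,t)=\max_{x\in K}L(\zeta,t,x).$$
The function $\sigma$ is convex and Lipschitz in $\zeta$. It is concave in $t$, because $L$ is concave in $(t,x)$.

Let $U_j$ consist of those $\zeta$ for which, for some $\epsilon>0$, the set
$$\{x\in K:L(\zeta,t,x)\ge\sigma(\zeta,t)-\epsilon\text{ for some }|t|\le m\}$$
is covered by finitely many balls of radius $1/j$. Since $K$ is bounded, $U_j$ is open. We claim that it contains every point $\zeta$ given by Lemma 3 for
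$$\Psi(\zeta)=\int_{-m-1}^{m+1}\sigma(\zeta,t)\,dt.$$

Otherwise, after passing to subsequences, we obtain $|t|\le m$ and a $1/j$-separated maximizing sequence $(x_i)$ for $L(\zeta,t,\cdot)$ such that $(t+f(x_i))_+\to\mu$. Uniformly for $|s|\le1$,
$$L(\zeta,t+s,x_i)\ge\sigma(\zeta,t)-\mu s-s^2/2-o(1).$$
It follows that the concave function $\sigma(\zeta,\cdot)$ has derivative $-\mu$ at $t$. Therefore
$$L(\zeta,t+s,x_i)\ge\sigma(\zeta,t+s)-s^2/2-o(1).$$
Choose unit functionals $h_i$ with $\langle h_i,x_i-x_{i+1}\rangle\ge1/j$. Testing with $x_i$ and $x_{i+1}$ gives
$$\sigma(\zeta+rh_i,t+s)+\sigma(\zeta-rh_i,t+s)-2\sigma(\zeta,t+s)\ge r/j-s^2-o(1).$$
The left side is nonnegative for every $s$. Integrating and letting $i\to\infty$, we obtain
$$\tfrac43(r/j)^{3/2}\le Cr^p$$
for all small $r$. This contradicts $p>3/2$, so $U_j$ is dense.

Now let $\zeta\in\bigcap_jU_j$. The set
$$E=\{(t,x)\in[-m,m]\times K:L(\zeta,t,x)=\sigma(\zeta,t)\}$$
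is norm compact. Its fibres over $[-m,m]$ are nonempty and convex, so $E$ is connected. For $(t,x)\in E$, the point $x$ solves $\mathrm{VIP}(\mu\nabla f-\zeta,K)$ with $\mu=(t+f(x))_+$.

If $\nabla f(x)=0$ at some point of $E$, then $x\in S(F-\zeta,K)$. Otherwise $\mu-\varphi(x)$ is continuous on $E$, negative at $t=-m$, and nonnegative at $t=m$. Any of its zeros gives a solution. ∎

**Theorem 9.** *For every $q\in(3,\infty)$ there is a rescaled gradient $F=\varphi\nabla f$ on $\ell_q$ with meagre range such that $\langle F(x),x\rangle\ge c\|x\|^2$. Moreover, $\nabla f$ is Lipschitz and $\varphi$ is bounded away from zero.*

*Proof.* Here $1<p<3/2$. On $\ell_p$, let $N(\omega)=\|\omega\|^2/2$, $J=\nabla N$, and $b(\omega)=J\omega/\|\omega\|^2$. Put $a=(p-1)/20$ and
$$D_n(\omega)=N(\omega)-N(u_n)-\langle\omega-u_n,Ju_n\rangle,\qquad g_n(\omega)=a\rho_n\omega_n-D_n(\omega).$$
We use two standard facts: $N$ is strongly convex with modulus $p-1$, and $J$ is $(p-1)$-Hölder on bounded sets.

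**Step 1.** We check admissibility with $k=2$ and $\gamma=\min\{(p-1)/2,\,3/2-p\}$. By homogeneity, take $\rho_n=1$ in (A1) and (A2). Write $v=\omega-u_n$ and $t_n(\theta)=\sum_{i\ge n}|\theta_i|^p$. The estimate $D_n\le C\|v\|^p$ gives (A2).

We have $D_n\ge(p-1)\|v\|^2/2$. Comparing $\omega$ with its truncation to the first $n-1$ coordinates also gives
$$D_n(\omega)\ge\tfrac12\|\omega\|^2\big(1-(1-t_n(\theta))^{2/p}\big)\ge\tfrac12\|\omega\|^2t_n(\theta).$$
Since $\omega_n=v_n$, the inequality $g_n(\omega)\ge0$ implies
$$\|v\|\le\tfrac1{10},\qquad\|v\|\le\tfrac13\sqrt{\theta_n},\qquad t_n(\theta)\le\theta_n.$$
Let $I_n(\theta)$ have centre $\log\rho_n$ and radius $\sqrt{(2\theta_n-t_n(\theta))_+}$. When $g_n(\omega)\ge0$, this radius is at least $\sqrt{\theta_n}$, while $|\tau-\log\rho_n|\le\sqrt{\theta_n}/2$. Together with $\nabla g_n=ae_n-(J\omega-Ju_n)$, this proves (A1).

Suppose that $m$ intervals of positive length have $r<\theta_n\le2r$. For the first of their indices, $mr^p\le t_n(\theta)\le4r$, so $m\le4r^{1-p}$. Sum over $r=2^{-j}$, $j\ge1$, and put $d=\|\theta-\theta'\|$. We obtain
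$$\sum_n|I_n(\theta)|\le C\sum_rr^{3/2-p}<\infty,$$
$$\sum_n|I_n(\theta)\setminus I_n(\theta')|\le C\sum_rr^{1-p}\min\{r,d\}^{1/2}\le Cd^{3/2-p}.$$
This is (A3).

**Step 2.** Put $G(0)=0$. Each $N+g_n$ is affine, so $N+G$ is convex. Hence $\sigma=2N+G$ is strongly convex, and $\|\omega\|^2\le\sigma(\omega)\le C\|\omega\|^2$. Its conjugate $f=\sigma^*$ has a Lipschitz gradient $\omega(x)=\nabla f(x)$, with
$$c\|x\|\le\|\omega(x)\|\le C\|x\|,\qquad\langle\omega(x),x\rangle\ge\|\omega(x)\|^2.$$

We verify (2). Let $x\in\partial\sigma(\omega)$ and $h\in\ell_p$. For small $t>0$, choose
$$x_t\in2J(\omega+th)+V_0(\omega+th)\subset\partial\sigma(\omega+th).$$
Monotonicity gives $\langle h,x\rangle\le\langle h,x_t\rangle$. As $t\downarrow0$, the weak cluster points of $x_t$ lie in $2J\omega+V(\omega)$. By separation, $x$ lies in this set too.

Take $\psi$ from Proposition 7. The mapping $F(x)=e^{\psi(x)-\tau(x)}\nabla f(x)$, with $F(0)=0$, has all the stated properties. ∎

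*Remark 10.* For $\varphi\equiv1$, the problem in Theorem 8 is solvable for every $\zeta$ in every reflexive space. A positive factor changes neither the solution set of (1) nor pseudomonotonicity, and it is customary to regard the two mappings as equivalent [16]. Theorems 8 and 9 show that the effect of this factor on generic perturbations depends on the geometry of the space.

### 3.2. Pseudomonotone Mappings in Hilbert Space

By Theorem 8, an example in $\ell_2$ requires a different direction field. Fix $0<\alpha\le1/8$. Until the last step of the proof of Theorem 12, the constants $c,C$ depend only on $\alpha$. Identify $\mathbb R^d$ with $\operatorname{span}\{e_1,\dots,e_d\}$, and put
$$t_i(\omega)=\sum_{j\ge i}\omega_j^2,\qquad(T\omega)_i=\omega_it_i(\omega)^{-\alpha},\qquad Q_\omega(h)=\sum_ih_i^2t_i(\omega)^{-\alpha}.$$
For $v=\omega-u$ and $s_i=t_i(u)+t_i(v)$, let
$$B_u(\omega)=\sum_iv_i^2s_i^{-\alpha}.$$
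Terms with a zero numerator are read as zero.

**Lemma 11.** *(i) The mapping $T$ is $(1-2\alpha)$-Hölder, and*
$$\|\omega\|^{2-2\alpha}\le\langle T\omega,\omega\rangle\le\tfrac87\|\omega\|^{2-2\alpha}.$$
*As $\alpha\to0$, $T\theta-\theta\to0$ uniformly on $\mathbb S$. The function $B_u$ is $C^1$, with $\|\nabla B_u(\omega)\|\le C\|\omega-u\|^{1-2\alpha}$.*

*(ii) For $u,\omega,h\in\mathbb R^d$ with $\omega_d\ne0$,*
$$\langle T'(\omega)h,h\rangle\ge\tfrac14Q_\omega(h),\qquad B_u''(\omega)(h,h)\le CQ_\omega(h),$$
$$\langle T\omega-Tu,h\rangle^2+\langle\nabla B_u(\omega),h\rangle^2\le CB_u(\omega)Q_\omega(h).$$

*Proof.* Let $\beta\in\{\alpha,2\alpha\}$. Comparison with an integral gives
$$t_n(v)^{1-\beta}\le\sum_{i\ge n}v_i^2t_i(v)^{-\beta}\le\frac{t_n(v)^{1-\beta}}{1-\beta}.\tag{4}$$
This proves the bounds on $\langle T\omega,\omega\rangle$. It also gives continuity of $T$ and $B_u$, because their tails are uniformly small on compact sets. The same comparison gives
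$$\|T\theta-\theta\|^2\le\int_0^1(t^{-\alpha}-1)^2dt,$$
which tends to zero with $\alpha$.

Now work in $\mathbb R^d$, and put $R_i=\sum_{j\ge i}v_jh_j$. We have $v_i^2\le s_i-s_{i+1}$ and $R_i^2\le s_it_i(h)$. Integral comparison, followed by a change in the order of summation, gives
$$\sum_{i\le j}\frac{v_i^2}{s_i^{1+\beta}}\le\frac{1+1/\beta}{s_j^\beta},\qquad\sum_i\frac{v_i^2R_i^2}{s_i^{2+\beta}}\le(1+1/\beta)\sum_j\frac{h_j^2}{s_j^\beta}.\tag{5}$$

First take $u=0$, so that $s_i=t_i(\omega)=t_i$. Then
$$(T'(\omega)h)_i=h_it_i^{-\alpha}-E_i,\qquad E_i=2\alpha\omega_iR_it_i^{-1-\alpha}.$$
By (5), $\sum_it_i^\alpha E_i^2\le4\alpha(1+\alpha)Q_\omega(h)\le\frac9{16}Q_\omega(h)$. This proves the first inequality of (ii). Together with (5) for $\beta=2\alpha$, it also gives
$$\langle T'(\omega)h,h'\rangle^2\le CQ_\omega(h)Q_\omega(h'),\qquad\|T'(\omega)h\|^2\le C\sum_ih_i^2t_i^{-2\alpha}.\tag{6}$$

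For general $u$, we have $t_i(u+rv)^{1/2}\ge|t_i(u)^{1/2}-rt_i(v)^{1/2}|$. Hence $\int_0^1t_i(u+rv)^{-\beta}dr\le Cs_i^{-\beta}$. Integrating (6) from $u$ to $\omega$ yields
$$\langle T\omega-Tu,h\rangle^2\le CB_u(\omega)\sum_ih_i^2s_i^{-\alpha},\qquad\|T\omega-Tu\|^2\le C\sum_iv_i^2s_i^{-2\alpha}.$$
The second estimate and (4) give Hölder continuity, which extends to $\ell_2$ by density. Since $t_i(\omega)\le2s_i$, we also have $\sum_ih_i^2s_i^{-\alpha}\le CQ_\omega(h)$.

Next,
$$\partial_jB_u=2v_j\Big(s_j^{-\alpha}-\alpha\sum_{i\le j}v_i^2s_i^{-1-\alpha}\Big).$$
By (5), $|\partial_jB_u|\le2|v_j|s_j^{-\alpha}$, which gives both gradient estimates. By (4), this formula defines a continuous vector field on $\ell_2$. Integration along segments and density show that it is the gradient of $B_u$ there. Finally,
$$B_u''(h,h)\le\sum_i\Big(2h_i^2s_i^{-\alpha}+8\alpha|v_ih_iR_i|s_i^{-1-\alpha}+4\alpha(1+\alpha)v_i^2R_i^2s_i^{-2-\alpha}\Big).$$
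By (5) and the Cauchy–Schwarz inequality, this is at most $CQ_\omega(h)$. ∎

**Theorem 12.** *For every $\varepsilon>0$ there is a pseudomonotone mapping $F:\ell_2\to\ell_2$ that is Hölder continuous on bounded sets, has meagre range, and satisfies*
$$\|F(x)-x\|\le\varepsilon\|x\|,\qquad\forall x\in\ell_2.$$

*Proof.* Let $0<\delta\le1/10$, and let $\kappa\in(0,1)$ be sufficiently small in terms of $\alpha$. Put
$$b(\omega)=\frac{T\omega}{\langle T\omega,\omega\rangle},\qquad\xi_n(\omega)=\langle\omega,b(u_n)\rangle-1,\qquad B_n=\rho_n^{2\alpha-2}B_{u_n},$$
$$g_n(\omega)=\kappa\Big(\delta\omega_n/\rho_n-\sqrt{\xi_n(\omega)^2+B_n(\omega)^2}\Big).$$

**Step 1: admissibility.** We use $k=0$, $a=\kappa\delta$, $\gamma=\alpha$, and $\Lambda=C\delta$. Again normalize $\rho_n=1$, and put $v=\omega-u_n$. The estimate $B_n\le C\|v\|^{2-2\alpha}$ gives (A2).

If $g_n(\omega)\ge0$, then each of
$$\|v\|^2(1+\|v\|^2)^{-1/8},\qquad t_n(\omega)^{1-\alpha},\qquad|\xi_n(\omega)|$$
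is at most $\delta\omega_n=\delta v_n$. Therefore
$$\|v\|\le\tfrac19,\quad\|v\|^2\le\theta_n,\quad t_n(\theta)^{1-\alpha}\le2\delta\theta_n,\quad|\log(1+\xi_n)|\le2\delta\theta_n.\tag{7}$$
Also, $g_n\le\kappa\theta_n$ and $\langle\theta,b(u_n)\rangle\ge1/2$. For $\omega\neq u_n$,
$$\nabla g_n=\kappa\big(\delta e_n-\beta_1b(u_n)-\beta_2\nabla B_n\big),\qquad|\beta_1|,|\beta_2|\le1.$$
Since $\Pi_\omega b(\omega)=0$, Lemma 11(i) and (7) give the gradient estimates of (A1), with constants $C\kappa$.

Let $I_n(\theta)$ have centre and radius
$$-\log\max\{\langle\theta,b(u_n)\rangle,\,1/(2\rho_n)\},\qquad\big(6\delta\theta_n-t_n(\theta)^{1-\alpha}\big)_+.$$
When $g_n(\omega)\ge0$, (7) puts $\tau$ within $2\delta\theta_n$ of the centre, and the radius is at least $4\delta\theta_n$. This completes (A1).

The centres and radii are uniformly Lipschitz in $\theta$. If $m$ intervals of positive length have $r<\theta_n\le2r$, then $mr^2\le Cr^{1/(1-\alpha)}$, so $m\le Cr^{\alpha-1}$. Summing over dyadic $r$ bounds the two sums in (A3) by $C\delta$ and $C\|\theta-\theta'\|^\alpha$.

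Now put $P=1+G$ and
$$\Phi(\omega)=P(\omega)b(\omega)+\Pi_\omega V(\omega).$$
We have $1\le P\le1+\kappa$, and $P$ has local Lipschitz constant at most $C\kappa/\|\omega\|$. Thus, for small $\kappa$,
$$\frac d{d\lambda}\big[\lambda P(\omega/\lambda)\big]\ge\frac12\quad\text{for almost every }\lambda>0.\tag{8}$$
Every $x\in\Phi(\omega)$ satisfies
$$\langle\omega,x\rangle=P(\omega),\qquad1\le\|\omega\|\|x\|\le C,\qquad\big\|\,\|\omega\|x-b(\theta)\big\|\le C\kappa.\tag{9}$$
The inverse of $\Phi$ will be the direction field of $F$.

**Step 2: convexity along horizontal curves.** Suppose that $0\notin[\omega,\omega']$. Put $\Delta=\omega'-\omega$, $w_t=\omega+t\Delta$, and
$$\lambda(t)=\exp\int_0^t\langle\Delta,b(w_s)\rangle ds,\qquad z=w_t/\lambda,\qquad h=\Delta-\lambda'z.$$
Then $\lambda'=\langle\Delta,b(z)\rangle$, $z'=h/\lambda$, and $\langle Tz,h\rangle=0$. We claim that $\lambda(P(z)-1/2)$ is convex on $[0,1]$.

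By approximation, assume that $\omega,\omega'\in\mathbb R^d$ and $\omega_d\ne0$. Then $z_d\ne0$ except for at most one $t$. Differentiating $\langle z,b(z)\rangle=1$ gives $\langle z,b'(z)h\rangle=0$. Hence Lemma 11 yields
$$\lambda\lambda''=\frac{\langle T'(z)h,h\rangle}{\langle Tz,z\rangle}\ge\frac{\widetilde Q}5\ge\frac{\|h\|^2}{5\|z\|^2},\qquad\widetilde Q:=\|z\|^{2\alpha-2}Q_z(h).\tag{10}$$

Suppose that $g_n(z)>0$. Then $n\le d$, so $u_n\in\mathbb R^d$. Normalize $\rho_n=1$. Since $\langle Tz,h\rangle=0$, we have $|\xi_n'h|\le|\langle Tu_n-Tz,h\rangle|$. Lemma 11(ii) therefore gives
$$\Big(\sqrt{\xi_n^2+B_n^2}\Big)''(h,h)\le\frac{(\xi_n'h)^2+(B_n'h)^2}{B_n}+\big(B_n''(h,h)\big)_+\le C\widetilde Q.$$
Direct differentiation in $t$ now shows that, for small $\kappa$,
$$\lambda\Big[\lambda\big(\tfrac12+g_n(z)\big)\Big]''=\lambda\lambda''\Big(\tfrac12+g_n-\langle z,\nabla g_n\rangle\Big)+g_n''(h,h)\ge\Big(\tfrac1{20}-C\kappa\Big)\widetilde Q\ge0.$$
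The exceptional value of $t$ is harmless, because the functions are $C^1$ there.

Thus $\lambda(1/2+(g_n)_+(z))$ is continuous, dominates the convex function $\lambda/2$, and is locally convex wherever it exceeds $\lambda/2$. It has a local supporting line at each interior point, so it is convex. Taking the supremum over $n$ proves the claim.

**Step 3: a two-point inequality.** Put $\lambda_1=\lambda(1)$ and $\Gamma=\lambda_1-\langle\omega',b(\omega)\rangle$. Then $\Gamma=\lambda(1)-\lambda(0)-\lambda'(0)$, so (10) and approximation give
$$\Gamma\ge\int_0^1\frac{(1-t)\|h\|^2}{5\lambda\|z\|^2}\,dt.\tag{11}$$
Let $x=P(\omega)b(\omega)+\Pi_\omega v$ with $v\in V_0(\omega)$. At $t=0$, the convex function of Step 2 has value $\langle\omega,x-b(\omega)/2\rangle$ and right derivative at least $\langle\Delta,x-b(\omega)/2\rangle$. Therefore
$$\lambda_1P(\omega'/\lambda_1)\ge\langle\omega',x\rangle+\Gamma/2.$$
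This inequality is affine in $v$ and continuous in $\omega$, uniformly for bounded $v$. It thus holds for every $x\in\Phi(\omega)$.

Let $x\in\Phi(\omega)$ and $x'\in\Phi(\omega')$. Exchanging the two points replaces $\lambda_1$ by $1/\lambda_1$, so we may suppose that $\lambda_1\le1$. Then (8) and (9) give
$$2\langle\omega',x'-x\rangle\ge(1-\lambda_1)+\Gamma.\tag{12}$$
By (11), the right side vanishes only if $\omega=\omega'$. Consequently,
$$\omega\ne\omega'\quad\Longrightarrow\quad\max\{\langle\omega,x-x'\rangle,\ \langle\omega',x'-x\rangle\}>0.\tag{13}$$
When $0\in[\omega,\omega']$, the same conclusion follows directly from (9).

**Step 4: inversion of $\Phi$.** Fix $y\ne0$, and let $H_y=\{w:\langle w,y\rangle=1\}$. By (8), the equation $\mu P(w/\mu)=1$ has a unique solution $\mu(w)\in[1/2,1]$, which is continuous in $w$. Put $W(w)=\Phi(w/\mu(w))$.

For $x\in W(w)$ and $x'\in W(w')$, we have $\langle w,x\rangle=\langle w',x'\rangle=1$. Hence
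$$\langle w'-w,x\rangle=\langle w',x-x'\rangle,\qquad\langle w'-w,x'\rangle=\langle w,x-x'\rangle.$$
By (13), $W$ is quasimonotone on $H_y$. Apply Lemma 2 on $H_y\cap R\overline{\mathbb B}$, with $R$ large, to obtain a solution $w$ and $x\in W(w)$.

Testing with $y/\|y\|^2$ gives $\|x\|\ge\|y\|$. By (9), $\|w\|\le C/\|y\|<R$. Thus $x$ is orthogonal to $y^\perp$, and $\langle w,x\rangle=1$ forces $x=y$.

It follows that every $x\ne0$ belongs to $\Phi(\omega(x))$ for some $\omega(x)$, which is unique by (13). We next prove that
$$\frac{\|\omega(x')-\omega(x)\|}{\|\omega(x)\|}\le C\Big(\frac{\|x'-x\|}{\|x\|}\Big)^{1/2}\quad\text{if }\|x'-x\|\le c\|x\|.\tag{14}$$
The estimates used are invariant under scaling, so take $\|x\|=1$. By (9), $\langle w_t,x\rangle\ge1/2$. Hence $\|w_t\|$, $\lambda$, and $\|z\|$ lie between two positive constants.

Let $A$ be the area of the parallelogram spanned by $\omega$ and $\omega'$. Then $A=\|w_t\|\operatorname{dist}(\Delta,\mathbb Rw_t)$. The vector $h=\Delta-\langle\Delta,b(w_t)\rangle w_t$ is the image of $\Delta$ under a uniformly bounded projection with kernel $\mathbb Rw_t$. Therefore $cA\le\|h\|\le CA$. This gives
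$$\Gamma\ge cA^2,\qquad\|\omega'-\omega\|\le C(A+|1-\lambda_1|),$$
and (14) follows from (12).

**Step 5: the mapping $F$.** Proposition 7 applies to $\omega(x)$. Define
$$F(x)=e^{-\psi(x)}\theta(x),\qquad F(0)=0.$$
Its range is meagre. For $x\ne0$, the vector $F(x)$ is a positive multiple of $\omega(x)$, and $\langle F(x),x\rangle>0$. Thus (13) proves pseudomonotonicity.

By (9) and $|\psi-\tau|\le C\delta$,
$$\frac{\|F(x)-x\|}{\|x\|}\le\big\|e^{\tau-\psi}\theta-\|\omega\|x\big\|\le e^{C\delta}-1+\|b(\theta)-\theta\|+C\kappa.$$
By Lemma 11(i), this is at most $\varepsilon$ if we choose first $\alpha$, and then $\kappa$ and $\delta$, small enough.

Now let constants depend on all the parameters. For $\|x'-x\|\le c\|x\|$, formulas (3) and (14), with the Hölder estimates for $b$, $M$, and $M_0$, give
$$\|F(x')-F(x)\|\le C\|x\|^{1-\alpha/2}\|x'-x\|^{\alpha/2}.$$
For all other pairs, linear growth gives $\|F(x')-F(x)\|\le C\|x'-x\|$. Hence $F$ is Hölder continuous on bounded sets. ∎

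**Corollary 13.** *Let $F$ be given by Theorem 9, or by Theorem 12 with $\varepsilon<1$, and choose $c>0$ with $\langle F(x),x\rangle\ge c\|x\|^2$. For every $\zeta$ in the residual set $X^*\setminus F(X)$,*
$$S(F-\zeta,K)=\emptyset$$
*whenever $K$ is closed and convex and contains $R\overline{\mathbb B}$ for some $R>\|\zeta\|/c$. On each such set, $S(F,K)=\{0\}$.*

*Proof.* Testing a solution $x$ with $y=0$ gives $c\|x\|\le\|\zeta\|$. Thus $x$ is interior to $K$, which forces $F(x)=\zeta$, a contradiction. The same test with $\zeta=0$ gives $S(F,K)=\{0\}$. ∎

*Remark 14.* These mappings have the variational inequality property. On every $K$ containing the origin, they satisfy coercivity condition (14) of [4]. Yet a generic translate lacks the variational inequality property. So the stability assumption in Proposition 5(iv) of [4] cannot be removed, even if the conclusion is required only for a nonmeagre set of $\zeta$.

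Directional perturbations and enlargements of the constraint set do not help. Fix $R>0$. By the Kuratowski–Ulam theorem, for a generic unit direction $\theta$, the problem $\mathrm{VIP}(F-s\theta,K)$ is unsolvable for a residual set of $s\in(0,cR)$. This holds simultaneously for all closed convex $K\supset R\overline{\mathbb B}$. In particular, it covers generic directions in the interior of the barrier cone of $K$, when that interior is nonempty.

## 4. Conclusions

Pseudomonotonicity and coercivity do not give solvability under generic perturbations, even for mappings of Hilbert space that are Hölder continuous on bounded sets and close to the identity. For rescaled gradients on bounded closed convex subsets of $\ell_q$, generic solvability holds when $1<q<3$ and can fail when $3<q<\infty$. Our arguments do not decide the endpoint $q=3$, or whether the Hilbert space example can be made Lipschitz.
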